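# Probably the Best Itemsets, for Now

Claude

*Autonomous unpublished manuscript*

## Abstract

Tatti's score rates an itemset by the posterior probability, computed with BIC, that it belongs to a decomposable model of the data. We ask how stable this verdict is. If the amount of data grows while all frequencies stay fixed, how often can an itemset gain and lose its significance?

We show that every sequence of verdicts occurs. For any $I\subseteq\{1,\dots,R\}$ there is a dataset with $O(\log R)$ items and $R^{O(1)}$ transactions such that, for $n\le R$, a fixed pair is significant in $n$ copies of the data exactly when $n\in I$. The same holds for independently sampled batches.

We also determine the growth rate of the worst case. With $K$ items, the largest number of reversals is $\varphi^{K+o(K)}$, where $\varphi=1.618\ldots$ is the golden ratio. If the number of transactions is limited to $2^{CK}$, for any large enough constant $C$, the base drops to $1.328\ldots$.

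**Keywords:** itemset mining, decomposable models, BIC, regularization path, Fibonacci numbers

## 1. Introduction

Repeating every transaction of a dataset changes no frequency. It only strengthens the evidence. A $\chi^2$ or likelihood ratio statistic is multiplied by the number of copies, so a test based on it changes its verdict at most once.

The score of Tatti [11] works differently. It attaches a family of itemsets to each statistical model, and rates an itemset by the posterior probability of the models that use it. Tatti shows that if a unique smallest model contains the generating distribution, then the scores converge to 0 or 1. This describes the limit, but a data miner has to stop somewhere along the way. The next example shows that it matters where.

**Example 1.** Take five items, and let each of $a_1,a_2$ be correlated with each of $a_3,a_4,a_5$. Add a weaker interaction on $a_3a_4a_5$ and a still weaker one on all five items. When all these effects are small, BIC amounts to minimizing $s-tW$ (see Eq. 5). Here $s$ is the number of itemsets in the model, $W$ is the total strength of the effects it captures, and $t$ grows with the amount of data. With strengths $100$, $1$ and $1/2$ we obtain the following best decomposable models.

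| $t$ | maximal itemsets | $s$ | contains $a_1a_2$ |
|---|---|---|---|
| close to $0$ | singletons | 6 | no |
| $1<t<8$ | $a_1a_2a_3,\ a_1a_2a_4,\ a_1a_2a_5$ | 16 | yes |
| $8<t<16$ | $a_1a_3a_4a_5,\ a_2a_3a_4a_5$ | 24 | no |
| $t>16$ | $a_1a_2a_3a_4a_5$ | 32 | yes |

The verdict on $a_1a_2$ is reversed three times.

How far can this go? There are only $\binom K2$ pairs, and averaging over models should smooth out the jumps, so one might expect few reversals. We show that there can be exponentially many, that they can be placed at will, and that their growth rate can be found exactly.

We state the results in Section 2. In Section 3 we derive the upper bounds, and in Section 4 we construct matching datasets. Related work is in Section 5 and conclusions are in Section 6. Proofs are deferred to the Appendix.

## 2. Reversals of the Score

A dataset $D$ is a multiset of binary transactions over a set $A$ of $K$ items. We write $nD$ for $n$ copies of $D$, and $H$ for empirical entropy. Logarithms are natural unless marked otherwise.

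Decomposable families of itemsets are exactly the families of cliques of chordal graphs on $A$ [5], so we identify a model with its graph $G$. Cliques need not be maximal, and the empty set is a clique. The *size* $s(G)$ is the number of cliques.

The items of a chordal graph can be ordered so that the earlier neighbours $pa(v)$ of every item $v$ form a clique. Such a *perfect order* can begin with any given clique [1]. The size and the *loss* of $G$ are
$$
s(G)=1+\sum_v2^{|pa(v)|},\qquad h(G;D)=|D|\Big(\sum_vH(v\mid pa(v))-H(A)\Big).\tag{1}
$$
The loss is the maximum log-likelihood of the complete graph minus that of $G$. It is non-negative, it cannot grow when edges are added, and $h(G;nD)=n\,h(G;D)$.

We study the score as it is computed in [11], with BIC and a uniform prior on decomposable models:
$$
cost(G;D)=h(G;D)+\tfrac12s(G)\log|D|,\qquad P(G\mid D)\propto e^{-cost(G;D)},
$$
$$
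sc(X;D)=\sum_{G:\ X\text{ is a clique of }G}P(G\mid D).
$$

Our first result says that the verdicts obey no rule at all. For instance, up to any given bound, a pair can be significant precisely when the number of copies is prime.

**Theorem 2.** *Let $R\ge2$ and $I\subseteq\{1,\dots,R\}$. There are a dataset $D$ with $O(\log R)$ items and $R^{O(1)}$ transactions, and a pair $X$, such that for all $n\le R$,*
$$
sc(X;nD)\ge1-1/R\ \text{ if }n\in I,\qquad sc(X;nD)\le1/R\ \text{ if }n\notin I.
$$
*With probability at least $1-1/R$, all these inequalities also hold when $nD$ is replaced by the first $n|D|$ transactions of an i.i.d. stream drawn from the empirical distribution of $D$.*

We say that $X$ has $q$ *reversals* if there are $n_0<\dots<n_q$ for which $sc(X;n_iD)$ lies alternately in $[0,1/3]$ and $[2/3,1]$, starting with either. Let $rev(K,N)$ be the largest number of reversals over all datasets with $K$ items and all itemsets, subject to $n_q|D|\le N$. Put
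$$
\varphi=\frac{1+\sqrt5}2,\qquad\gamma=\frac{\log\varphi}{\log(2\varphi)},\qquad\rho=2^\gamma=\varphi^{1-\gamma}=1.328\ldots
$$

**Theorem 3.** *(a) With no limit on the number of transactions,*
$$
\varphi^{K-O(\sqrt K\log K)}\le rev(K,\infty)\le O(K^2\varphi^K).
$$
*(b) There is a constant $C_0$ such that, for $N\ge2^{C_0K}$,*
$$
\rho^{K-O(\sqrt K\log K)}\le rev(K,N)\le O\big((K^2+\log^2N)\,\rho^K\big).
$$

Thus the number of items in Theorem 2 is optimal up to a constant factor. The growth rate is $\rho$ for all $N\ge2^{C_0K}$ with $\log N=2^{o(K)}$, and reaching the rate $\varphi$ requires doubly exponentially many transactions. The lower bound in (a) also holds for i.i.d. streams.

## 3. Bounding the Number of Reversals

As evidence accumulates, the best model can only grow in size. We therefore count the possible sizes, and then pass from the best model to the whole posterior.

### 3.1 Counting the Sizes

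For a positive integer $s$ with $i$ ones in its binary expansion, let $\nu(s)=\lfloor\log_2s\rfloor+i-1$. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Proposition 4.** *An integer $s$ is the size of a decomposable model on $K$ items if and only if $s>K$ and $\nu(s)\le K$. There are exactly $F_{K+3}-K-1$ such integers.*

After the leading digit, a zero costs one item and a one costs two. This is where the golden ratio comes from.

**Example 5.** For $K=4$ there are $13-5=8$ sizes, namely $5,6,7,8,9,10,12$ and $16$.

### 3.2 From Sizes to Scores

A score can move while the best model stays the same, because many slightly worse models can outweigh it. The next theorem controls this effect. We fix the empirical distribution and treat the number of transactions as a real variable.

**Theorem 6.** *Consider the BIC posterior on any class of at most $e^L$ models, where $L\ge1$, and any itemset $X$.*

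*(a) If the models have $\sigma$ distinct sizes, then the total variation of the score of $X$ over $[3,\infty)$ is $O(\sigma L+L^2)$.*

*(b) If $B$ is a positive integer and $\lfloor s/B\rfloor$ takes $\sigma$ distinct values on the sizes, then the total variation over $[3,N]$ is $O(\sigma L+L\log N+B\log^2N)$.*

The upper bounds of Theorem 3 follow. Each reversal uses variation at least $1/3$, at most two reversals involve fewer than three transactions, and we may take $L=K^2$. For (a) we use Proposition 4. For (b) we take $B=2^j$ with $j=\lceil\gamma K\rceil$. A non-zero value of $\lfloor s/B\rfloor$ has $\nu\le K-j$, so $\sigma=O(\varphi^{K-j})=O(\rho^K)$.

Theorem 6 also offers a remedy. If the models may only use itemsets of length at most $\omega$, then there are at most $K2^\omega$ sizes, and hence $O(2^\omega K^3+K^4)$ reversals.

## 4. Prescribing the Score

We now build a dataset in three steps. First we define a set of models whose sizes run through a binary counter. Then we assign rewards to itemsets so that these models are optimal one after another. Finally we express the rewards with transactions.

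### 4.1 Keys

Fix integers $r\ge1$ and $c<b<2c$, and a real number $\Lambda\ge1$. The *working items* consist of

- blocks $B_1,\dots,B_r$, each with $b$ items numbered $0,\dots,b-1$, and
- the *fixed items*, which are $z_1,\dots,z_{c-1}$ and a set $Y$ of $\lceil\log_2(4r\Lambda8^c)\rceil$ further items.

Let $k$ be the number of working items. If $v$ has number $p$ in $B_i$, we put $j(v)=\min(p,c-1)$ and define its *level* by $\ell(v)=ic+j(v)$.

A *key* $Q$ consists of all fixed items and exactly $c$ items of each block. It is *proper* if every omitted item has a number below $c$. We write
$$
d(Q)=\sum_{v\notin Q}2^{\ell(v)}.
$$

The graph $G_Q$ has $Q$ as a clique. An omitted item $v\in B_i$ is joined to $Q\cap(B_1\cup\dots\cup B_i)$ and to $z_1,\dots,z_{j(v)}$, and there are no other edges. Each omitted item is thus attached to a clique of $\ell(v)$ items. Hence $G_Q$ is chordal and
$$
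s(G_Q)=2^{|Q|}+d(Q).
$$
The omitted items do two jobs: they identify the key, and they supply the binary digits of the size. This allows us to match the growth rate in Proposition 4.

Let $v_0$ be item $0$ of $B_1$, and fix $y\in Y$. The pair whose score we control is $X=\{v_0,y\}$. Since $v_0$ is the only item with the lowest level $c$,
$$
v_0\in Q\iff d(Q)/2^c\text{ is even}.\tag{2}
$$

**Example 7.** Let $r=2$, $b=3$ and $c=2$. The levels are $2,3,3$ in the first block and $4,5,5$ in the second. The proper keys have $d(Q)=20,24,36,40$, and $X$ is an edge of $G_Q$ for the second and the fourth.

Next we exclude models that are cheaper than these. Let $\mathcal B$ consist of the singletons of the fixed items and all $(b-c+1)$-subsets of each block. For $v\in B_i$, let $\mathcal B_v$ consist of $\{z_1\},\dots,\{z_{j(v)}\}$ and all $(b-c+1)$-subsets of each of $B_1,\dots,B_i$. Define
$$
\mathcal C=\{S\cup T\mid S,T\in\mathcal B\}\ \cup\ \{S\cup\{v\}\mid v\text{ is a block item},\ S\in\mathcal B_v\}.
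$$
A chordal graph on the working items is *admissible* if every member of $\mathcal C$ induces a connected subgraph.

**Lemma 8.** *Every $G_Q$ is admissible. Conversely, every admissible graph has a key $Q$ as a clique, and in a perfect order beginning with $Q$ we have $|pa(v)\setminus Y|\ge\ell(v)$ for all $v\notin Q$.*

### 4.2 Rewards

Given rewards $w(Z)\ge0$ on itemsets, let $W(G)$ be the total reward of the cliques of $G$. We want $W(G_Q)$ to be a function of $d(Q)$ of our choosing. The danger is that a slightly larger model collects the rewards of many keys at once. We avoid this by paying for each block separately, at the scale of its own digits, and by including $Y$ in every rewarded itemset.

**Lemma 9.** *Let $f:\mathbb R\to\mathbb R$ be $\Lambda$-Lipschitz. There are rewards in $[0,2^k]$ and a constant $W_0$ with the following property. For $t\in[0,1]$, put*
$$
\Phi_t(Q)=2^{|Q|}-tW_0+d(Q)-t\,f(d(Q)).
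$$

*(a) If $Q$ is a proper key, then $s(G_Q)-tW(G_Q)=\Phi_t(Q)$.*

*(b) If $G$ is admissible and $Q$ is a key given by Lemma 8, then $s(G)-tW(G)\ge\Phi_t(Q)$. The difference is at least $1$ if $X$ is an edge of $G$ and $v_0\notin Q$.*

### 4.3 Building the Dataset

We add a set $U$ of $u$ *hub items*, so that $K=k+u$. For a graph $G$ on the working items, $G+U$ denotes the graph in which every hub is adjacent to all other items. Its size is $2^us(G)$.

The data consists of groups. Each group has its own *tag* in $\{0,1\}^U$, and distinct tags have Hamming distance at least $5$. The *base transaction* of a group equals its tag on $U$ and is zero elsewhere. Given a power of two $m$ and a scale $\theta\ge0$, the groups are as follows.

1. For each pair of items that includes a hub, take the base transaction and the transaction obtained by flipping both items, $m$ times each.
2. For each $S\in\mathcal C$, take the base transaction and the transaction obtained by switching on $S$, $m$ times each.
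3. Take one group of $m$ transactions that equal the tag on $U$, and whose working part $\xi$ has empirical distribution
$$
2^{-k}\Big(1+\sum_{Z\ne\emptyset}\varepsilon_Z\prod_{v\in Z}(-1)^{\xi_v}\Big).
$$
Here $\varepsilon_Z$ is $\sqrt{2\theta w(Z)/m}$ rounded down to a multiple of $2^k/m$.

From now on $C$ is a sufficiently large absolute integer constant, and $W^*$ is the sum of all rewards.

**Lemma 10.** *Assume that $u\ge C(b+\log K)$, $m\ge2^{CK}$ and $\theta\le2^K\log m$. Then this dataset $D$ exists. Its number of transactions lies in $[m,2^{K+1}m]$ and depends on neither $\theta$ nor the rewards. For admissible $G$,*
$$
\big|h(G+U;D)-\theta\,(W^*-W(G))\big|\le2^{-K}.
$$
*Every other chordal graph on the $K$ items has loss at least $2m\log2$.*

### 4.4 Choosing the Parameters

It remains to choose $f$. A concave function with corners at selected values of $d(Q)$ gives the following result.

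**Theorem 11.** *Let $R\le\binom c{b-c}^{r-1}$, and let $(n_0,\Lambda)$ be either $(0,2R)$ or $(R,2)$. Assume that*
$$
u\ge C(b+\log K),\qquad m\ge2^{CK},\qquad2^u\log m\ge CK^2R.
$$
*For every $I\subseteq\{n_0+1,\dots,n_0+R\}$ there is a dataset $D$ with $K$ items and at most $2^{K+1}m$ transactions such that*
$$
\big|sc(X;nD)-\mathbf 1[n\in I]\big|\le2^{-K}\qquad(n_0<n\le n_0+R).
$$
*If also $2^u\log m\ge K^22^{Ck}$, then with probability at least $1-2^{-K}$ the same holds for the prefixes of length $n|D|$ of an i.i.d. stream drawn from $D$.*

For Theorem 2, take $n_0=0$, $b=3$, $c=2$ and $r=\lceil\log_2R\rceil+1$. Let $u$ be a large constant multiple of $k=O(\log R)$, and let $m=2^{CK}$.

For Theorem 3, let $K$ be large and put $b=\lceil\sqrt K\rceil$. Since $\sum_c\binom c{b-c}=F_{b+1}$, we can choose $c$ with
$$
\varphi^{b-1}/b\le\binom c{b-c}\le\varphi^b.
$$
The coefficient exceeds $1$, so $c<b<2c$. Take $n_0=R=\binom c{b-c}^{r-1}$, let $I$ consist of the even numbers in the range, and put $u=K-k$. We obtain $R-1$ reversals, where
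$$
k=rb+O(\sqrt K),\qquad\varphi^{rb-O(\sqrt K\log K)}\le R\le\varphi^{rb}.
$$

For part (a), the condition on $u$ allows $rb=K-O(\sqrt K)$. All other conditions, including the one for streams, hold once $m$ is large enough.

For part (b), choose $rb=(1-\gamma)K-O(\sqrt K)$ so that $u\ge\gamma K+\sqrt K$. Then $R\le2^{\gamma K}$, so the conditions hold with $m=2^{CK}$. We use at most $2R\,|D|=2^{O(K)}$ transactions.

## 5. Related Work

The score and its limiting behaviour are due to Tatti [11]. Lindley's paradox [6] shows that Bayesian and classical verdicts depend differently on the sample size. Yang and Zhu [12] show that sampling noise can make a posterior overconfident when the competing models are equally wrong. Our reversals need no noise, and the model class always contains the generating distribution.

The closest results concern regularization paths. Gärtner, Jaggi and Maria [2] construct exponentially long paths for support vector machines. Mairal and Yu [7] show that a Lasso path with $p$ variables has $(3^p+1)/2$ pieces in the worst case. Copying the data is similar to lowering a penalty. For a penalty that counts parameters, however, the path is no longer than the number of model dimensions, which is polynomial in linear regression and in Gaussian graphical models. We know of no earlier exponential lower bound for discrete decomposable models. In our construction the best model also follows the prescribed verdicts. Together with Proposition 4, this shows that the worst-case BIC path has $\varphi^{K+o(K)}$ pieces.

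Several of our tools are borrowed. The likelihood of a chordal graph is known to be a sum of weights over its cliques [10, 3], and the use of biased parities to prescribe these weights is due to Srebro [10]. Refuting a dependency statement with two tuples is a standard device in database theory [8]. The family $\mathcal B$ is a bramble, and the Helly argument in Lemma 8 is the easy half of the duality theorem of Seymour and Thomas [9]. Finally, $\nu(s)$ is the familiar number of multiplications in binary powering [4].

## 6. Conclusions

We asked whether more of the same evidence settles the significance of an itemset. It need not: the verdicts can follow any prescribed sequence, already for pairs and for datasets of polynomial size. The worst case grows at rate $\varphi$ in general, and at rate $\rho$ for singly exponential data. Limiting the length of the itemsets makes it polynomial.

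These are worst-case results for the BIC score, and the upper bounds concern exact copies. We have not treated exact marginal likelihoods, nor determined the transition between the two rates. For the class of all exponential models of [11], Theorem 6 gives $O(4^K)$ reversals, and we do not know the true rate.

## Appendix

### A. Proofs for Section 3

**Proof of Proposition 4.** The empty set and the singletons give $s>K$. Begin a perfect order with a largest clique, say with $\omega$ items. By Eq. 1, $s$ is the sum of $2^\omega$ and $K-\omega$ smaller powers of two. For this sum, the largest exponent plus the number of terms is $K+1$. Replacing two equal terms by their sum does not increase this quantity, and repeating the step leads to the binary expansion. Hence $\nu(s)\le K$.

Conversely, let $s>K\ge\nu(s)$. Take a clique of $\lfloor\log_2s\rfloor$ items. For each non-leading term $2^j$ in the expansion of $s$, attach a new item to $j$ items of the clique. This graph has $\nu(s)$ items and size $s$. While it has fewer than $K$ items it has an edge, because $s>K$. It then has an item whose neighbours form a clique of $j\ge1$ items. Replace that item by two non-adjacent items, each joined to $j-1$ of those neighbours. This preserves chordality and size, and adds one item.

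The number of positive integers with $\nu(s)=q$ is $\sum_i\binom{q-i}i=F_{q+1}$. Summing over $0\le q\le K$ gives $F_{K+3}-1$. Since $\nu(s)\le s-1$, this count includes $1,\dots,K$, which we remove. ∎

**Proof of Theorem 6.** We prove both parts together, with $B=1$ in (a). Write $\tau\ge3$ for the number of transactions. The cost of a model $G$ is $\tau\bar h(G)+\frac12s(G)\log\tau$, where $\bar h(G)$ does not depend on $\tau$. A best model minimizes $(2\tau/\log\tau)\,\bar h+s$. Since $\tau/\log\tau$ increases, the best model changes finitely often, and its size $s^*(\tau)$ is non-decreasing.

Let $g=g(G,\tau)\ge0$ be the cost of $G$ minus the smallest cost. This function is continuous and piecewise smooth in $\tau$. With $x=(\log\tau-1)/2\ge0$, differentiation gives
$$
\tau g'=g-(s(G)-s^*)\,x.\tag{3}
$$
The posterior is $e^{-g}/\Omega$, where $\Omega=\sum_Ge^{-g}\in[1,e^L]$. Consequently
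$$
P(g>z)\le\min(1,e^{L-z}).\tag{4}
$$

Let $E$ denote the posterior mean. The derivative of the score is minus the covariance of $g'$ with an indicator, so its absolute value is at most $E|g'|$. Since $(\log\Omega)'=-Eg'$, on any interval
$$
\int E|g'|\,d\tau\le L+2\int E(g')_+\,d\tau.
$$

Divide the models into $\sigma$ bins by the value $i=\lfloor s/B\rfloor$. Call a bin *passed* once $s^*\ge(i+1)B-1$. A passed bin stays passed, and by Eq. 3 all its models have $g'\ge0$. The part $\Omega_i$ of $\Omega$ coming from the bin is then non-increasing. From that point on, the bin contributes to $\int E(g')_+$ the amount
$$
\int\frac{-\Omega_i'}{\Omega}\,d\tau\le\int_0^{e^L}\frac{dz}{\max(1,z)}=L+1.
$$

A model in a bin that is not yet passed has $s(G)-s^*\ge2-B$, so $\tau g'\le g+(B-2)x$. If $B=1$, then Eq. 4 and $d\tau/\tau=2\,dx$ bound the total contribution of these models by
$$
2\int_0^\infty\!\!\int_x^\infty\min(1,e^{L-z})\,dz\,dx=L^2+2L+2.
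$$
This proves (a). In general Eq. 4 gives $Eg\le L+1$, so their contribution over $[3,N]$ is at most $(L+1)\log N+B\log^2N$. This proves (b). ∎

### B. Proofs for Section 4

We need one standard property of perfect orders.

**Lemma 12.** *If a connected set $S$ contains $v$ and an item earlier than $v$, then $S$ meets $pa(v)$.*

**Proof.** Take a shortest path in $S$ from $v$ to the set of earlier items. Its inner items come later than $v$. If there are any, the latest one has both of its path neighbours as parents. These are adjacent, which shortens the path. So the path is a single edge. ∎

**Proof of Lemma 8.** A key omits only $b-c$ items of each block, so it meets every $S\in\mathcal B$. In $G_Q$, the omitted items of $S$ are adjacent to $S\cap Q$, and $Q$ is a clique. Hence $S\cup T$ is connected for all $S,T\in\mathcal B$. If $S\in\mathcal B_v$, then $v$ lies in $S\cap Q$ or is adjacent to it. Thus $G_Q$ is admissible.

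Now let $G$ be admissible, and fix a junction tree. Each $S\in\mathcal B$ is connected, so the nodes meeting $S$ form a subtree. Any two members of $\mathcal B$ intersect or are joined by an edge, so their subtrees intersect. By the Helly property of subtrees, one clique meets every member of $\mathcal B$. It contains all fixed items and at least $c$ items of each block, and therefore contains a key $Q$.

Let $v\in B_i\setminus Q$ and $S\in\mathcal B_v$. The set $S\cup\{v\}$ is connected and meets $Q$, so $pa(v)$ meets $S$ by Lemma 12. Hence $pa(v)$ contains $z_1,\dots,z_{j(v)}$ and at least $c$ items from each of $B_1,\dots,B_i$. This gives $\ell(v)$ parents outside $Y$. ∎

**Proof of Lemma 9.** For a key $Q$ and $1\le i\le r$, put
$$
Q_i=Y\cup\big(Q\cap(B_i\cup\dots\cup B_r)\big).
$$
Let $d_i$ be the part of $d(Q)$ coming from $B_i,\dots,B_r$, and let $d_{r+1}=0$. We have $0\le d_i-d_{i+1}\le c\,2^{(i+1)c}\le2^{(i+2)c}$. Therefore
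$$
\delta_i(Q)=f(d_i)-f(d_{i+1})+\Lambda2^{(i+2)c}
$$
lies in $[0,2\Lambda2^{(i+2)c}]\subseteq[0,2^k]$. It depends only on the set $Q_i$, which also determines $i$. By telescoping, $\sum_i\delta_i(Q)=f(d(Q))+W_0$ for a constant $W_0$.

Set $w(Q_i)=\delta_i(Q)$ for every proper key $Q$ and every $i$. All other rewards are zero. For any key $Q$, the rewarded subsets of $Q$ are among $Q_1,\dots,Q_r$. Their total reward is at most $f(d(Q))+W_0$, with equality if $Q$ is proper. In $G_Q$ no omitted item is adjacent to $Y$, so all rewarded cliques lie in $Q$. This proves (a).

For (b), Lemma 8 and Eq. 1 give
$$
s(G)\ge2^{|Q|}+\sum_{v\notin Q}2^{\ell(v)+|pa(v)\cap Y|}.
$$
Suppose first that no item outside $Q$ is adjacent to all of $Y$. Then every rewarded clique lies in $Q$, and the inequality in (b) follows. If $v_0\notin Q$ is adjacent to $y$, then its term in the sum is at least doubled, which gives the additional $1$.

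Otherwise, let $B_i$ be the last block containing such an item. Then $s(G)$ exceeds $2^{|Q|}+d(Q)$ by at least $(2^{|Y|}-1)2^{ic}$. A rewarded clique not contained in $Q$ has the form $Q'_j$, where $Q'$ is proper and $j\le i$, and it agrees with $Q$ on all blocks after $B_i$. A proper key has at most $2^c$ patterns on each block. These cliques therefore have total reward at most
$$
\sum_{j\le i}2^{c(i-j+1)}\cdot2\Lambda2^{(j+2)c}\le2r\Lambda8^c\,2^{ic}.
$$
Since $t\le1$ and $2^{|Y|}\ge4r\Lambda8^c$, the additional size exceeds the additional reward by at least $1$. ∎

**Proof of Lemma 10.** There are at most $uK+|\mathcal C|+1=2^{O(b+\log K)}$ groups. A greedy choice gives at least $2^u/(u+1)^4$ tags, which is enough. Each group has $m$ or $2m$ transactions, which gives the claims about $|D|$.

Suppose that a graph misses an edge $xx'$ with $x\in U$. Its loss is at least that of the complete graph minus $xx'$. The latter is $|D|$ times the mutual information of $x$ and $x'$ given all other items. Fix the other items as in the base transaction of the group for $xx'$. Every transaction is within distance $2$ of its own tag on $U$, so no other group contains a transaction with these values. Within the group the mutual information is $\log2$. The loss is thus at least $2m\log2$.

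Every remaining graph has the form $G+U$. Order the hubs first. By the chain rule, $h(G+U;D)$ is the sum of the losses of $G$ on the subsets of $D$ with a common hub pattern. We go through the three kinds of groups.

A group of the first kind contributes zero, because its two transactions have different hub patterns.

The group of $S\in\mathcal C$ contributes $2m(q-1)\log2$, where $q$ counts the items of $S$ with no parent in $S$. By Lemma 12, $q$ is the number of connected components of $S$. Together these groups contribute zero if $G$ is admissible, and at least $2m\log2$ otherwise.

For the last group, put $\eta=\sum_Z|\varepsilon_Z|$. Then $\eta\le2^{O(K)}\sqrt{\log m/m}\le1/4$, so the prescribed counts are positive integers. We use the expansion $(1+z)\log(1+z)=z+z^2/2+O(|z|^3)$, valid for $|z|\le1/2$, and the orthogonality of parities. For any set $T$ of working items, they give
$$
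H(T)=|T|\log2-\frac12\sum_{\emptyset\ne Z\subseteq T}\varepsilon_Z^2+O(\eta^3)
$$
within this group. Every non-empty clique consists of its last item $v$ and a subset of $pa(v)$. By Eq. 1, the group contributes
$$
\frac m2\sum_{Z\text{ not a clique of }G}\varepsilon_Z^2+O(mk\eta^3).\tag{5}
$$
Rounding changes each $m\varepsilon_Z^2/2$ from $\theta w(Z)$ by at most $2^k\sqrt{2\theta w(Z)/m}$. The total error is at most $2^{O(K)}(\log m)^{3/2}/\sqrt m\le2^{-K}$. ∎

**Proof of Theorem 11.** Put $n_1=n_0+R$, so that $n_1\le2R\le2^k$.

*Keys.* Proper keys have $\binom c{b-c}^{r-1}$ patterns on $B_2,\dots,B_r$. Their contributions to $d(Q)$ are distinct multiples of $2^{2c}$, while $B_1$ contributes less than $2^{2c}$. Since $0<b-c<c$, each pattern can be completed to a proper key both with and without $v_0$. We can therefore choose proper keys $Q^{(n)}$, for $n_0<n\le n_1$, such that $d^{(n)}=d(Q^{(n)})$ is strictly increasing and $v_0\in Q^{(n)}$ exactly when $n\in I$.

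*Rewards.* By Lemma 10, $|D|$ is known before $\theta$ and $f$ are chosen. For real $x\ge1/2$, define
$$
\beta(x)=2^{u-1}\log(x|D|),\qquad\theta=\beta(n_1)/n_1,\qquad t(x)=\theta x/\beta(x).
$$
Then $\theta\le2^K\log m$, $t(n_1)=1$ and $d\log t/d\log x\ge1/2$.

Put $d^{(n_0)}=-\infty$ and $d^{(n_1+1)}=\infty$. Let $f$ be continuous, with slope $1/t(n+\frac12)$ between $d^{(n)}$ and $d^{(n+1)}$ for $n_0\le n\le n_1$. These slopes are positive and at most $n_1/(n_0+\frac12)\le\Lambda$. Lemma 9 now gives the rewards, and Lemma 10 gives $D$.

*The gap.* Fix $n$ with $n_0<n\le n_1$. Both $t(n+\frac12)/t(n)$ and $t(n)/t(n-\frac12)$ are at least $(1+\frac1{2n})^{1/2}$. Hence $d\mapsto d-t(n)f(d)$ has slope at most $-1/(8n)$ to the left of $d^{(n)}$ and at least $1/(8n)$ to the right. All keys have the same cardinality, so every key with $d(Q)\ne d^{(n)}$ satisfies
$$
\Phi_{t(n)}(Q)\ge\Phi_{t(n)}(Q^{(n)})+\frac1{16R}.
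$$

Call a model *wrong* if it contains $X$ while $n\notin I$, or misses $X$ while $n\in I$. Let $G$ be admissible and wrong, and let $Q$ be its key. If $d(Q)=d^{(n)}$, then by Eq. 2 we have $v_0\in Q$ exactly when $n\in I$. Since $Q$ is a clique containing $y$, the graph can then be wrong only if $v_0\notin Q$ and $X$ is an edge. So whatever the value of $d(Q)$, Lemma 9 shows that $s(G)-t(n)W(G)$ exceeds its value at $G_{Q^{(n)}}$ by at least $1/(16R)$.

By Lemma 10, for every admissible $G$,
$$
\big|cost(G+U;nD)-n\theta W^*-\beta(n)\big(s(G)-t(n)W(G)\big)\big|\le1.
$$
Thus a wrong admissible model costs at least $\beta(n)/(16R)-2\ge2K^2$ more than $G_{Q^{(n)}}+U$. The latter costs at most $2^{O(K)}\log m$, while every model not arising from an admissible graph costs at least $m$. The gap of $2K^2$ therefore holds for those models too. There are at most $2^{K^2}$ models, so the wrong ones have total posterior probability at most $2^{K^2}e^{-2K^2}\le2^{-K}$.

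*Streams.* In a prefix of length $n|D|$, every transaction occurring in $D$ has expected count at least $nm2^{-k-1}$. Apply the Chernoff bound and a union bound over transactions and values of $n$. With probability at least $1-2^{-K}$, all counts are within a factor $1\pm\zeta$ of their means, where $\zeta^2=O(K2^k/(nm))$. Assume that this happens.

We repeat the proof of Lemma 10. Models not arising from admissible graphs still have loss at least $nm\log2$. The first two kinds of groups still contribute zero to admissible models. In the last group, the number of transactions is $nm(1+O(\zeta))$, and each parity coefficient is $\varepsilon_Z+O(\zeta)$. The remainder in Eq. 5 stays bounded. Since $nm\varepsilon_Z^2\le2\beta(n)2^k$, the main term changes by
$$
O\Big(nm\sum_Z(\zeta\varepsilon_Z+\zeta^2)\Big)\le2^{O(k)}K\sqrt{\beta(n)}.
$$
Under the additional assumption, this is at most $\beta(n)/(64R)$. Every wrong admissible model therefore retains a gap of at least $\beta(n)/(32R)-O(1)\ge2K^2$, and the same conclusion follows. ∎
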